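# The Rank Price of a Tree: Reconciling Layer-wise and End-to-End Sharing in Federated LoRA

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured federated LoRA assigns a client partition to every layer, choosing the partitions one depth at a time. However, sharing decisions that are valid separately need not be valid in one model. We determine exactly how much LoRA rank it takes to reconcile them. Suppose that, for each depth $l$ separately, rank $r$ fits all clients when the clusters chosen for that depth share their first $l$ layers. For deep linear backbones, we prove that rank $\lceil(3+2\sqrt2)r\rceil$ then fits the whole tree, whatever the depth, width and number of clients. For every $r$, no smaller rank does so in general. The same rank turns arbitrary non-nested partitions into a tree with no more clusters at any layer, and it is again optimal. With $L$ layers, using non-nested partitions unchanged has worst-case rank exactly $Lr$. For linearized networks with arbitrary layer Jacobians, a tree has worst-case rank exactly $(2L-3)r$.

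## 1. Introduction

Federated Learning (McMahan et al., 2017) with Low-Rank Adaptation (LoRA; Hu et al., 2022) lets clients fine-tune a common backbone without pooling their data. When the clients differ, one must decide who shares which adapter. FedTreeLoRA (Bian et al., 2026) makes this decision depend on depth. It builds a hierarchy of clients and selects a cut of that hierarchy for each layer, so that large clusters share shallow layers and small clusters share deep ones.

Each cut is scored at its own depth, but all cuts draw on the same adapters. A shallow cut may work only with one setting of the trunk, and a deeper cut only with another. We therefore ask:

> **If every cut of a sharing tree can be fitted at rank $r$, what rank does the tree need?**

There are two obstacles. The first is *nesting*: the best partitions at different depths need not form a tree. The second is *gluing*: even when they do, the models that realize them may disagree. One might expect the losses to accumulate over the layers, or at least to multiply. We show that neither happens for deep linear networks. Each obstacle alone costs a factor $\kappa=3+2\sqrt2\approx5.83$, and both together still cost $\kappa$.

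Our contributions are the following:

- We construct a single tree of rank $\lceil\kappa r\rceil$ from any family of rank-$r$ cuts. It branches at only $O(\log L)$ depths, and the construction extends to approximate fits.
- We prove that $\lceil\kappa r\rceil$ is optimal for every $r$, both for gluing and for nesting. The gluing bound is our main technical result.
- We determine the exact cost when the tree constraint is dropped, and when the layers are given arbitrary Jacobians. Both costs are linear in depth.

## 2. Related Works

**Personalized Federated Fine-tuning.** FedPer (Arivazhagan et al., 2019) shares shallow layers and keeps deep layers private. FedLEASE (Wang et al., 2025) uses one flat clustering, and FedTreeLoRA varies the clustering with depth. HiLoRA (Peng et al., 2026) sums root, cluster and leaf adapters within a layer and proves a generalization bound. Xu et al. (2026) compare the sharing of the two LoRA factors in a single layer. We know of no earlier bound on the rank needed to combine sharing decisions across depths.

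**Expressive Power of LoRA.** The closest result is Lemma 1 of Zeng and Lee (2024). Under a non-singularity condition, $L$ adapters of rank $r$ in a linear network realize any change of rank at most $Lr$. Conangla Planes (2026) gives rank–error bounds for attention. These results concern a single target, for which our question does not arise.

**Hierarchical Clustering and Lipschitz Extension.** Dasgupta and Long (2005) showed that clusterings can be nested at a factor 8 in radius. Arutyunova and Röglin (2022) and Bock (2022) improved this to $\kappa$, and the former proved it optimal for general metrics. Our upper bound borrows their chaining of centers at scales of ratio $1+\sqrt2$. Our nesting lower bound adapts the Arutyunova–Röglin instance to the rank metric.

Gluing is instead a Lipschitz extension problem on a tree. The general bound for geodesic targets is 8 (Basso and Sidler, 2021), obtained through Steiner point removal, where 8 is tight (Gupta, 2001; Chan et al., 2006). Applying the two known results in sequence would lose $8\kappa\approx46.6$. Neither gives a lower bound for gluing LoRA models, since the partitions are already nested and every matrix is available as an intermediate point.

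## 3. Preliminaries

### 3.1. Low-Rank Adaptation of Deep Linear Networks

The backbone consists of invertible matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$. Adapters $Z_l=B_lA_l$ produce the model $(W_L+Z_L)\cdots(W_1+Z_1)$. With $S_l=W_l\cdots W_1$ and $S_0=I$,
$$W_l+Z_l=S_l\,(I+S_l^{-1}Z_lS_{l-1})\,S_{l-1}^{-1}.$$
After multiplying all models by $S_L^{-1}$, we may therefore assume $W_l=I$.

Write $\rho(X,Y)=\operatorname{rank}(X-Y)$, which is a metric. The product $X_l$ of the first $l$ adapted layers satisfies
$$X_0=I,\qquad X_l-X_{l-1}=Z_lX_{l-1}.\tag{1}$$
Thus a rank-$r$ layer moves the product by distance at most $r$. Conversely, every such move from an invertible matrix is made by a rank-$r$ adapter.

### 3.2. Problem Formulation: Cuts and Trees

Each client $k\in[N]$ has an invertible target $T_k$. A *pattern* is a sequence $\mathbf P=(P_1,\dots,P_L)$ of partitions of $[N]$, and $P_l(k)$ denotes the block containing $k$. Clients in the same block of $P_l$ use the same adapter at layer $l$. This is the Cluster-Only variant of FedTreeLoRA.

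Let $F_k$ be the resulting model of client $k$. The pattern is *$r$-realizable* if adapters of rank at most $r$ can give $F_k=T_k$ for all $k$. For any fixed matrix norm, put
$$\operatorname{err}_r(\mathbf P)=\inf\ \max_k\|F_k-T_k\|,$$
where the infimum is over such adapters. Two kinds of pattern matter:

- A **tree** is a pattern in which each $P_{l+1}$ refines $P_l$.
- The **cut** $(l,Q)$ uses the partition $Q$ in layers $1,\dots,l$ and singletons afterwards.

If a tree is $r$-realizable, so is each of its cuts $(l,P_l)$. We study the converse.

## 4. Motivational Studies

**Observation 1: Realizable cuts do not make a realizable tree.** Take $L=3$, $r=1$, the tree $\{123\},\{12|3\},\{1|2|3\}$, and
$$T_1=\operatorname{diag}(2,2,1,1),\quad T_2=\operatorname{diag}(3,3,1,1),\quad T_3=\operatorname{diag}(1,1,2,2).$$
The first and third cuts are realized by leaving layer 1 unchanged. For the second, clients 1 and 2 pass through $\operatorname{diag}(2,3,1,1)$.

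Suppose the tree were realized, and let $X$ be the product of the first two layers of clients 1 and 2. The matrices $X-T_1$ and $T_2-X$ have rank at most one and sum to $I_2\oplus0$. Hence $X-T_1=\Pi\oplus0$ with $\Pi$ idempotent. Then $X-T_3=(I_2+\Pi)\oplus(-I_2)$ has rank 4. But the route through the shared first layer gives $\rho(X,T_3)\le1+2$.

**Observation 2: Without nesting, the worst-case rank is exactly $Lr$.** Suppose every cut $(l,Q_l)$ is $r$-realizable, and use the pattern $\mathbf Q$ unchanged. Rank $Lr$ suffices, because the last layer alone can apply $T_k-I$.

To see that it is needed, choose invertible diagonal matrices $Y_{-L},\dots,Y_L$ with $Y_0=I$ and $\rho(Y_s,Y_{s'})=r|s-s'|$. The clients are the tuples $(s,e_1,\dots,e_{L-1})$ in which each $e_l$ is an edge of the path $-L,\dots,L$ containing $s$. The target is $Y_s$. Let $Q_l$ group clients by $e_l$ for $l<L$, and let $Q_L$ group them by $s$.

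Every cut is $r$-realizable. For $l<L$, the block of the edge $\{s,s+1\}$ with $s\ge0$ passes through $Y_{\min(l,s+1)}$ at depth $l$, and negative edges are symmetric.

Now consider any realization of $\mathbf Q$ at rank $K$. Two clients differing only in $e_l$ have equal products and share all other layers. By invertibility, they agree in layer $l$ too. Since the path is connected, the first $L-1$ layers are common to all clients. Hence $2Lr=\rho(Y_L,Y_{-L})\le2K$.

This agrees in direction with the ablation of Bian et al. (2026), in which independent layer-wise clustering performs worse than a tree.

## 5. Methodology: Gluing at Checkpoints

The construction uses only a few of the given cuts. It spaces them so that the intervening layers have enough capacity to move from one solution to the next. Fix an integer $K\ge\kappa r$.

### 5.1. Cuts as Balls in the Rank Metric

**Lemma 5.1.** *(i) Invertible matrices at distance $m$ are joined by $m$ rank-one steps through invertible matrices.*

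*(ii) The cut $(l,Q)$ is $r$-realizable if and only if each block $C\in Q$ has an invertible* center *$c$ with $\rho(I,c)\le rl$ and $\rho(c,T_k)\le r(L-l)$ for all $k\in C$.*

*Proof.* Part (i) is classical, and follows from Wedderburn's rank reduction. We may take the endpoints to be $I$ and $Y=I+D$ with $D\ne0$. Choose $u,v$ with $v^\top Du\neq0$ and $v^\top DYu\ne0$, and put $Z=Duv^\top D/(v^\top Du)$. Then $D-Z$ vanishes on $\ker D$ and on $u$, so it has rank $m-1$. Moreover, $\det(I+Z)=v^\top DYu/v^\top Du\neq0$. Induction proves (i). Part (ii) follows from (i) and (1). ∎

### 5.2. Checkpoint Selection

Let $\omega=\sqrt2-1$, so that $\omega^2=1/\kappa$ and $\omega+\omega^2=1-\omega$. Regard the network as $KL$ rank-one steps, numbered $KL,\dots,1$ in order of execution. Step $\beta$ belongs to layer $L+1-\lceil\beta/K\rceil$. Define
$$\beta_0=KL,\qquad \beta_{j+1}=\lceil\omega\beta_j\rceil,$$
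stopping at the first $n$ with $\beta_n\le K$, and set $\beta_{n+1}=0$. The *checkpoint* $l_j$ is the layer of step $\beta_j$. In particular, $l_0=1$ and $l_n=L$.

### 5.3. Tree Construction

Let partitions $Q_1,\dots,Q_L$ be given. First replace each $Q_l$ by a partition with the fewest blocks among $Q_l,\dots,Q_L$, keeping $Q_l$ in case of a tie. This makes the block counts nondecreasing and leaves a tree unchanged. It is harmless, because the cut $(l,Q_m)$ is less constrained than $(m,Q_m)$ when $l\le m$.

Fix a representative client in each block. For client $k$, put $C_n(k)=Q_L(k)$. Going backwards, let $C_{j-1}(k)$ be the block of $Q_{l_{j-1}}$ containing the representative of $C_j(k)$. Finally, let $P_l$ group the clients by $C_j(k)$, where $j$ is the largest index with $l_j\le l$.

### 5.4. Rank Analysis

**Theorem 5.2.** *Let $J=\lceil\log_{1+\sqrt2}(3L/2)\rceil$. The pattern $\mathbf P$ is a tree with at most $J+1$ distinct partitions, and $|P_l|\le|Q_l|$ for all $l$. Moreover:*

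*(a) If every cut $(l,Q_l)$ is $r$-realizable, then $\mathbf P$ is $K$-realizable.*

*(b) In general, $\operatorname{err}_K(\mathbf P)\le(2J+1)\max_l\operatorname{err}_r(l,Q_l)$.*

*If $\mathbf Q$ is already a tree, both conclusions hold for $\mathbf Q$ itself.*

In particular, choose each $Q_l$ with the fewest clusters that rank $r$ permits at depth $l$. One tree of rank $\lceil\kappa r\rceil$ then meets all $L$ of these cluster counts at once. The proof is in Appendix A.

## 6. Lower Bounds

**Cost of Gluing.** The full factor $\kappa$ is needed even when the partitions are nested from the start.

**Theorem 6.1.** *For all positive integers $r,K$ with $K<\kappa r$, there are targets and a tree $\mathbf P$ such that every cut $(l,P_l)$ is $r$-realizable and $\operatorname{err}_K(\mathbf P)>0$.*

The proof (Appendix B) treats the partial product as a pursuer that must reach a hidden target by the last layer. We reveal clusters so that, when the target is $q$ cluster radii away, one unit of rank gains at most $(q-1)/(q+1)$ in distance. The constant comes from
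$$\frac{q-1}{q+1}\le\frac q\kappa\qquad(q>0),\tag{2}$$
which rearranges to $(q-1-\sqrt2)^2\ge0$.

**Cost of Nesting.** Freedom to choose the tree does not help when the given cuts are arbitrary (Appendix C).

**Theorem 6.2.** *For all positive integers $r,K$ with $K<\kappa r$, there are targets and $r$-realizable cuts $(l,Q_l)$, $l=1,\dots,L$, such that every tree with $|P_l|\le|Q_l|$ for all $l$ has $\operatorname{err}_K(\mathbf P)>0$.*

**Impact of Functional Heterogeneity.** Theorem 5.2 uses the fact that a deep layer can undo the work of a shallow one. To remove this property, consider a network linearized at its pre-trained weights (Malladi et al., 2023). Its change in output is $F=\sum_l\mathcal A_l(Z_l)$, where the Jacobians $\mathcal A_l$ are linear maps into a common vector space that contains the targets.

**Theorem 6.3.** *In the linearized model with $L\ge2$, a tree whose cuts are $r$-realizable is $(2L-3)r$-realizable. For every $r$ and $L\ge2$, there are linear maps, targets and a tree for which no smaller rank suffices.*

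The upper bound applies to the linearization of any architecture. The proof is in Appendix D. Table 1 collects the results.

*Table 1. Exact worst-case rank when every given cut is $r$-realizable. The first two rows take the worst case over all depths.*

| Backbone | Given cuts | Required pattern | Rank |
|---|---|---|---|
| Deep linear | Nested | The given tree | $\lceil(3+2\sqrt2)r\rceil$ |
| Deep linear | Arbitrary | Any tree with no more clusters per layer | $\lceil(3+2\sqrt2)r\rceil$ |
| Deep linear | Arbitrary | The given partitions | $Lr$ |
| Linearized | Nested | The given tree | $(2L-3)r$ |

## 7. Conclusion

In a deep linear network, sharing decisions can be validated one depth at a time, at a worst-case cost of exactly $3+2\sqrt2$ in rank. The cost becomes linear in depth if the partitions are left non-nested or the layers have arbitrary Jacobians.

These results concern expressivity. They do not address training dynamics or the External Expert of FedTreeLoRA. The instances in Theorems 6.1 and 6.2 are very large, and we have not determined the exact cost at a fixed depth such as $L=24$.

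## Appendix A. Rank Analysis: Proof of Theorem 5.2

**Stage 1: the tree.** Since $C_j(k)$ determines $C_{j-1}(k)$, the pattern $\mathbf P$ is a tree. Monotonicity of the block counts gives $|P_l|\le|Q_l|$. The recursion gives $\beta_j<\omega^jKL+2$. As $K\ge6$ and $\omega^JL\le2/3$, it follows that $n\le J$.

If $\mathbf Q$ is a tree, then $C_j(k)=Q_{l_j}(k)$. Each $Q_l$ then refines $P_l$, so any model for $\mathbf P$ is also a model for $\mathbf Q$.

**Stage 2: the step budget.** Put $R_j=r(L-l_j)$. Since $L-l_j<\beta_j/K$, we have $R_j\le\omega^2\beta_j$. For $j\geq1$, we also have $R_{j-1}\le\omega^2\beta_{j-1}\le\omega\beta_j$. Thus the integer $R_{j-1}+R_j$ is at most $\lfloor(1-\omega)\beta_j\rfloor=\beta_j-\lceil\omega\beta_j\rceil$. Likewise, $r\le(1-\omega)\beta_0$. Hence
$$r\le\beta_0-\beta_1,\qquad R_{j-1}+R_j\le\beta_j-\beta_{j+1}\quad(1\le j\le n).\tag{3}$$

**Stage 3: exact fitting.** Let $c_j(C)$ be a center of $C\in Q_{l_j}$. For $j\ge1$, let $w$ be the representative of $C$ and put $C'=Q_{l_{j-1}}(w)$. The route through $T_w$ gives
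$$\rho(c_{j-1}(C'),c_j(C))\le R_{j-1}+R_j.$$
By (3) and Lemma 5.1, the steps $\beta_j,\dots,\beta_{j+1}+1$ suffice to join these centers through invertible matrices, with idle steps if necessary. For $j=0$, join $I$ to $c_0(C)$ in the same way.

Client $k$ follows the paths of $C_0(k),\dots,C_n(k)$ and ends at $T_k$, since $R_n=0$. Its position after layer $l$ depends only on the blocks $C_j(k)$ with $l_j\le l$, hence only on $P_l(k)$. Equation (1) supplies shared adapters of rank at most $K$.

**Stage 4: approximate fitting.** Take $\varepsilon>\max_l\operatorname{err}_r(l,Q_l)$. For the cut at $l_j$, choose rank-$r$ models $F^j_k$ of error at most $\varepsilon$. Let $c_j(C)$ be their partial products at depth $l_j$. With $w$ and $C'$ as above, define
$$D_0(C)=0,\qquad D_j(C)=D_{j-1}(C')+F^{j-1}_w-F^j_w.$$
The shifted centers $c_j(C)+D_j(C)$ and $c_{j-1}(C')+D_{j-1}(C')$ differ by
$$(c_j(C)-F_w^j)-(c_{j-1}(C')-F_w^{j-1}),$$
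which has rank at most $R_j+R_{j-1}$. Join them by arbitrary rank-one steps on the same schedule. Client $k$ ends at $F^n_k+D_n(C_n(k))$, which is within $(2n+1)\varepsilon$ of $T_k$.

Finally, replace every matrix $X$ on these paths by $(1-t)X+tI$. This fixes $I$, does not increase rank distances, and gives invertible matrices for all but finitely many $t$. Letting $t\to0$ proves (b). ∎

## Appendix B. Cost of Gluing

### B.1. Auxiliary Lemmas

Let $\mathcal J$ be the family of $d$-subsets of $[2d]$, identified with their indicator vectors. For $p\in[0,1]^{2d}$ and $S\in\mathcal J$, put $\delta(p,S)=\frac12\|p-S\|_1$. This is affine in $p$. On $\mathcal J$ it equals $|S\setminus S'|$, the path metric of the Johnson graph. Fix $O\in\mathcal J$.

The first lemma shows that arbitrary matrices give no advantage over members of $\mathcal J$. It uses the pivot map of Etzion and Silberstein (2009).

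**Lemma B.1.** *There are invertible matrices $Y_S$, $S\in\mathcal J$, with $Y_O=I$ and $\rho(Y_S,Y_{S'})=\delta(S,S')$, that have the following property. Suppose $T_k=Y_{S_k}$ and a tree has $\operatorname{err}_K=0$. Then its nodes $(l,C)$, $C\in P_l$, have labels in $\mathcal J$ such that parent and child labels are within distance $K$, and $(L,P_L(k))$ has label $S_k$.*

*Proof.* Split the Vandermonde matrix $(j^{i-1})_{i,j\le2d}$ into its top half $V$ and bottom half $V'$. The column submatrices $V_S$ and $V'_S$ are invertible for all $S\in\mathcal J$. Multiply $V'$ on the left by an invertible matrix so that $V'_O=V_O$, and put $Y_S=V'_SV_S^{-1}$.

The map $G(X)=\{v:V'v=XVv\}$ is continuous into the Grassmannian of $d$-dimensional subspaces of $\mathbb R^{2d}$. It satisfies
$$G(Y_S)=\mathbb R^S,\qquad\dim(G(X)\cap G(X'))=d-\rho(X,X').$$
This proves the distance formula.

Take rank-$K$ models whose error tends to zero, and apply $G$ to the partial product at each node. By compactness, a subsequence converges at every node. The limits at a parent and its child intersect in dimension at least $d-K$, because this is a closed condition. The limit at $(L,P_L(k))$ is $\mathbb R^{S_k}$.

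For a subspace $W$, let $\pi(W)$ be the set of positions of the first nonzero entries of its nonzero vectors. Gaussian elimination gives $|\pi(W)|=\dim W$. Clearly $\pi(W\cap W')\subseteq\pi(W)\cap\pi(W')$ and $\pi(\mathbb R^S)=S$. Applying $\pi$ to the limits gives the labels. ∎

A *face* is a nonempty subfamily of $\mathcal J$ obtained by prescribing some coordinates. A *retraction* onto a face is a map from $\mathcal J$ to that face that fixes it pointwise and does not increase $\delta$.

**Lemma B.2.** *Every face admits a retraction.*

*Proof.* We prescribe one coordinate at a time, passing to a smaller Johnson graph each time. By complementation, it suffices to force $i\in S$. Fix the sets containing $i$, and send every other set $S$ to $(S\setminus\{\max S\})\cup\{i\}$.

It suffices to check adjacent sets $R\cup\{a\}$ and $R\cup\{a'\}$. If both contain $i$, neither moves. If $a'=i$, their images, with $i$ removed, are subsets of $R\cup\{a\}$ that each omit one element. If neither contains $i$, then either both lose the same element, or one of them is reduced to $R$. In every case the images are equal or adjacent. ∎

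**Lemma B.3** (standard; cf. Beck and Fiala, 1981). *Given $s\in[0,1]^m$ and at most $E$ linear forms with coefficients in $[-1,1]$, one can round $s$ to a 0/1 vector while changing each form by at most $E$.*

*Proof.* Consider the polytope of points in the cube on which the forms take their given values. A vertex has at most $E$ fractional coordinates. Round those arbitrarily. ∎

### B.2. Proof of Theorem 6.1

**Parameters.** Fix $\alpha$ with $K/(\kappa r)<\alpha<1$. Choose $M$ with $(1-\alpha)^2\ln M\ge\kappa$, and let $E=M+2$. Choose an integer $b$ so large that $U=rb$ and $u=U-2E$ satisfy
$$U\ge(M+1)E,\qquad E+Kb/\kappa\le\alpha u.\tag{4}$$
Set $d=2MU$ and $L=(3M+1)b$.

**Stage 1: the instance.** The clients are all sequences $(c_{M+1},\dots,c_0)$ in $\mathcal J$ with $c_{M+1}=O$ and
$$\delta(c_0,c_j)\le jU\qquad(1\le j\le M+1).\tag{5}$$
The target of a client is $Y_{c_0}$. At layer $l$, put $j=\min(\lfloor(L-l)/b\rfloor,M+1)$ and group the clients by $(c_{M+1},\dots,c_j)$. This defines a tree.

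The matrix $Y_{c_j}$ is a center for such a block. It is within $jU\le r(L-l)$ of every target in the block. If $j=M+1$ it equals $I$, and otherwise $rl\geq d$. So every cut is $r$-realizable.

Suppose that $\operatorname{err}_K=0$, and take the labels of Lemma B.1. Let $x_j$ be the label at layer $L-jb$, viewed as a function of $(c_{M+1},\dots,c_j)$. For a prefix that belongs to no client, define $x_j=x_{j+1}$. Then $\delta(x_j,x_{j+1})\le Kb$ for all sequences, and $x_0=c_0$ for clients. We will construct a client with $\delta(c_0,x_1)>Kb$.

**Stage 2: a fractional target.** For $j=M+1,\dots,1$, we construct the following objects along with $c_j$:

- a vector $p_j\in[0,1]^{2d}$ with coordinate sum $d$;
- a number $q_j\ge1$, with $\theta_j=q_j/(1+q_j)$;
- a retraction $\varphi_j$ onto the face $\mathcal F_j$ of sets that agree with $p_j$ on its integral coordinates.

Write $z_j=\varphi_j(x_j)$ and $f_j=\delta(p_j,z_j)$. We maintain this invariant:

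> $(*)$ The fractional coordinates of $p_j$ can be matched into pairs, each with one coordinate inside $z_j$ and one outside. On the two coordinates of a pair, $|p_j-z_j|$ has a common value, at most $\theta_j$.

Start with $p_{M+1}\equiv\frac12$, $q_{M+1}=1$ and $\varphi_{M+1}=\mathrm{id}$, so that $f_{M+1}=MU$. At step $j=M,\dots,1$, put
$$q_j=f_{j+1}/(ju).$$
We have $q_j\ge q_{j+1}$. For $j=M$ this holds because $U\ge u$. For $j<M$ it follows from (8) below, applied to the preceding step.

*Rounding.* Write the common value of each pair as $\theta_js$ with $s\in[0,1]$. Round these numbers $s$ by Lemma B.3, so that $\delta(\cdot,z_{j+1})$ and all $\delta(\cdot,c_i)$ with $i>j$ change by at most $E$. Call the resulting vector $p_j$. Each pair still has coordinate sum 1.

On pairs rounded to 0, the vector $p_j$ agrees with $z_{j+1}$. Hence $z_{j+1}\in\mathcal F_j\subseteq\mathcal F_{j+1}$. Let $\varphi_j$ be $\varphi_{j+1}$ followed by a retraction onto $\mathcal F_j$. Then $\varphi_j(x_{j+1})=z_{j+1}$.

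*The next center.* Suppose $m$ pairs were rounded to 1. Obtain $c_j\in\mathcal J$ from $z_{j+1}$ by flipping both coordinates of each such pair. Since $\theta_jm=\delta(p_j,z_{j+1})\le f_{j+1}+E$,
$$\delta(p_j,c_j)=(1-\theta_j)m\le(f_{j+1}+E)/q_j\le ju+E.\tag{6}$$

*The response.* The choice of $c_j$ determines $x_j$ and $z_j$. Both $z_j$ and $z_{j+1}$ lie in $\mathcal F_j$, and their distance $h$ is at most $\delta(x_j,x_{j+1})\le Kb$. So $z_j$ arises from $z_{j+1}$ by adding $h$ fractional coordinates and deleting $h$ others.

On these $2h$ coordinates, $|p_j-z_j|=1-\theta_j\le\theta_j$. On the remaining fractional coordinates it equals $\theta_j$. Pairing changed coordinates with changed ones, and unchanged with unchanged, restores $(*)$.

Now $2\theta_j-1=(q_j-1)/(q_j+1)$. Using (2), (4) and $q_j\geq1$, we obtain
$$f_j\ge f_{j+1}-E-Kb\,\frac{q_j-1}{q_j+1}\ge q_ju\,(j-\alpha).\tag{7}$$
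For $j\ge2$, this gives
$$q_{j-1}\ge q_j\Big(1+\frac{1-\alpha}{j-1}\Big),\tag{8}$$
which completes the induction.

**Stage 3: an unreachable client.** Perform the rounding once more, with $\theta_0=1$. The result is a set $c_0\in\mathcal F_1$.

For $1\le j\le M$, exactly $j$ roundings follow the choice of $c_j$. By (6),
$$\delta(c_0,c_j)\le ju+(j+1)E\le jU.$$
Also $\delta(c_0,O)\le MU+(M+1)E\le(M+1)U$. Thus (5) holds, and the sequence is a client.

Iterating (8) gives $q_1\ge(1-\alpha)\sum_{i<M}1/i\ge(1-\alpha)\ln M$. By (7) and the choice of $M$, we have $f_1\ge\kappa u$. Since $\varphi_1$ fixes $c_0$,
$$\delta(c_0,x_1)\ge\delta(c_0,z_1)\ge\kappa u-E>Kb,$$
where the last inequality follows from (4). This contradicts $x_0=c_0$. ∎

## Appendix C. Cost of Nesting: Proof of Theorem 6.2

Following Arutyunova and Röglin (2022), we use lines of rapidly increasing size in a product set. We pass to Hamming space through parity covers, as in Arzhantseva et al. (2012). The closing recurrence is of the kind used for the price of hierarchy and for online bidding (Chrobak et al., 2008).

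Let $\gamma=K/r<\kappa<6$. Let $M$ be large in terms of $\gamma$, and fix $s$ with $2^s>48M$.

**Stage 1: a graph of large girth.** The graph $\Gamma_0$ has *points* $[m_1]\times\dots\times[m_M]$ and one *hub* for each axis-parallel line. A hub in direction $j$ has *level* $j$. It is joined to its $m_j$ points by edges of length $j$.

Given $\Gamma_i$, form the graph on $V(\Gamma_i)\times\mathbb F_2^{E(\Gamma_i)}$ in which each edge $e=vv'$ joins $(v,\xi)$ to $(v',\xi+\mathbf 1_e)$. Let $\Gamma_{i+1}$ be one connected component. It covers $\Gamma_i$ and inherits points, hubs and lengths. A cycle in $\Gamma_{i+1}$ projects to a non-backtracking closed walk that uses every edge an even number of times, so the girth at least doubles. Hence $\Gamma_s$ and $\Gamma:=\Gamma_{s+1}$ have no cycle with at most $48M$ edges.

Consider the subgraph formed by the edges of length less than $j$. Its components in $\Gamma$ have at most $b_j$ vertices, where $b_j$ depends only on $s,m_1,\dots,m_{j-1}$. Indeed, such a bound holds in $\Gamma_0$, and each cover changes a bound $b$ to at most $b\,2^{b^2}$. We may therefore choose $m_j>15M^2b_j$ successively.

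For vertices $v,v'$ of $\Gamma$, let $H(v,v')$ be the total length of the edge set $\xi(v)+\xi(v')\subseteq E(\Gamma_s)$. Clearly $H\le d_\Gamma$. We claim that equality holds when $H\le12M$. In that case the edge set is a forest. Its odd-degree vertices are the projections of $v$ and $v'$, or there are none if these coincide. It is therefore a path, possibly empty, whose lift joins $v$ to $v'$.

**Stage 2: the instance.** Assign $rj$ diagonal positions to each edge of $\Gamma_s$ of length $j$, and let $d$ be their total number. Let $Y_v$ be diagonal, with entry 2 on the positions of $\xi(v)$ and 1 elsewhere. Then $\rho(Y_v,Y_{v'})=rH(v,v')$.

The clients are the $N$ points of $\Gamma$, with targets $Y_v$. Put $L=M+2d$ and define the cuts as follows:

- For $l<d$, use one block, with center $I$.
- For $d\le l<L$, group the points by their hub of level $\min(L-l,M)$, with the matrix of the hub as center.
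- For $l=L$, use singletons.

These cuts are $r$-realizable by Lemma 5.1, and $|Q_{L-j}|=N/m_j$ for $1\le j\le M$.

Suppose a tree with $|P_l|\le|Q_l|$ has $\operatorname{err}_K=0$. Two clients in a block of $P_{L-j}$ have models at distance at most $2Kj$, and this bound passes to limits. Each such block therefore has $H$-diameter at most $2\gamma j$.

**Stage 3: counting.** For each block of $P_{L-M}$, fix a point $o$ in it and a shortest-path tree from $o$ to its points. This tree has radius at most $12M$. By the girth bound, its distances between points of the block equal $d_\Gamma$, and hence $H$.

Each sub-block in $P_{L-j}$ has a center $z$ in this metric tree, within $\gamma j$ of all its points. For this sub-block, mark the vertices of the segment $[z,o]$. If $z$ is interior to an edge, also mark both ends of that edge. At most $15M$ vertices are marked.

Call a point of the sub-block *$j$-bad* if a path of edges shorter than $j$, possibly empty, joins it to a marked vertex. In total, at most $(N/m_j)\,15Mb_j<N/M$ points are $j$-bad. Hence some point $y$ is not $j$-bad for any $j$.

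Fix $j$, and follow $[y,o]$ until it meets the corresponding segment $[z,o]$. This takes distance at most $\gamma j$, and the last vertex reached is marked. Since $y$ is not $j$-bad, the path $[y,o]$ contains a hub of level at least $j$ within distance $\gamma j$ of $y$.

**Stage 4: the recurrence.** Let $a_1<\dots<a_n=M$ be the successive record levels of the hubs on $[y,o]$. Put $a_0=0$ and $\Sigma_i=a_1+\dots+a_i$. The $i$-th record hub is the first hub of level at least $a_{i-1}+1$. Its distance from $y$ is at least $2\Sigma_{i-1}+a_i$. Therefore
$$\Sigma_i+\Sigma_{i-1}\le\gamma(a_{i-1}+1).\tag{9}$$

Fix $\gamma'\in(\gamma,\kappa)$ and $i_0\ge2$ with $\gamma(1+1/i_0)\le\gamma'$. Put $q_i=\Sigma_i/\Sigma_{i-1}>1$. Since $a_i\ge i$, inequalities (9) and (2) give
$$q_{i+1}+1\le\gamma'\,\frac{q_i-1}{q_i}\le\frac{\gamma'}{\kappa}(q_i+1)\qquad(i_0\le i<n).$$
Thus $q_i+1$ is below $\kappa$ at $i=i_0+1$ and then decays geometrically, while remaining above 2. This bounds $n$ in terms of $\gamma$. By (9), $a_i\le\gamma(a_{i-1}+1)$, so $M=a_n$ is also bounded in terms of $\gamma$. Choosing $M$ larger gives a contradiction. ∎

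## Appendix D. Linearized Networks: Proof of Theorem 6.3

**Stage 1: the upper bound.** Let $\mathbf Z^l_k$ be the $L$-tuple of adapters of client $k$ in a realization of the cut $(l,P_l)$. Let $w_l(k)$ be a fixed representative of $P_l(k)$. Define
$$\mathbf Z_k=\mathbf Z^1_{w_2(k)}+\sum_{l=2}^{L-1}\big(\mathbf Z^l_{w_{l+1}(k)}-\mathbf Z^l_{w_l(k)}\big).$$
The output telescopes to $T_{w_L(k)}$, which equals $T_k$ by the last cut.

The first term respects the tree. The $l$-th difference vanishes in layers $1,\dots,l$ and depends only on $P_{l+1}(k)$, so it respects the tree too. Each layer is a sum of at most $2L-3$ matrices of rank at most $r$.

**Stage 2: the instance.** Let $P_1$ have one block, let each block have four children, and let $P_L$ consist of singletons. For each $l<L$, each layer, and each block of the cut $(l,P_l)$ in that layer, reserve $r$ new diagonal positions. Let $\mathbf Z^l_k$ consist of the coordinate projectors belonging to the blocks of $k$ in this cut.

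Take the output space to be $(\mathbb R^{d\times d})^L$ modulo the span of all differences $\mathbf Z_k^l-\mathbf Z_k^{l'}$. Let $\mathcal A_m$ be the inclusion of the $m$-th factor followed by the quotient map, and let $T_k$ be the class of $\mathbf Z^1_k$. Every cut is then $r$-realizable.

**Stage 3: constraints on a realization.** Write $e$ for standard basis vectors. Any realization of the tree has the form
$$\mathbf Z_k=\sum_{l<L}\sum_{k'}a_k^l(k')\,\mathbf Z^l_{k'},\qquad\sum_{l<L}a_k^l=e_k\in\mathbb R^N.\tag{10}$$
Let $\sigma_l$ sum a vector over the blocks of $P_l$. The diagonal of layer $l+1$ displays $a^l_k$, so this vector depends only on $P_{l+1}(k)$. The diagonal of layer 1 displays $\sigma_la_k^l$, so that vector is independent of $k$.

Apply $\sigma_{l+1}$ to the second identity in (10). The terms with index below $l$ depend only on $C=P_l(k)$, and those with index above $l$ are constant. Hence
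$$\sigma_{l+1}a_k^l=e_{P_{l+1}(k)}+v_C$$
for some vector $v_C$. If $v_C=0$, then the constant vector $\sigma_la_k^l$ equals $e_C$. So this happens for at most one $C\in P_l$.

**Stage 4: the last layer.** If $v_C\ne0$, then $e_{C'}+v_C$ has at least two nonzero entries for all but at most two children $C'$. Whatever $v_C$ is, this sum vanishes for at most one child.

Since each block has four children, we can descend from the root, avoiding the children with $v=0$, and reach a client $k$ with
$$|\operatorname{supp}a_k^1|\ge1,\qquad|\operatorname{supp}a_k^l|\ge2\quad(2\le l<L).$$
The last adapter of this client has rank $r\sum_{l<L}|\operatorname{supp}a_k^l|\ge(2L-3)r$. ∎
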